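# How pseudo-random are structured hashed projections?

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanska et al. (2016) hash points of $\mathbb R^n$ to $k$ bits using pseudo-random Gaussian matrices, and bound the error in terms of a chromatic number of the matrix. We determine for which $k$ these hashes are statistically indistinguishable from fully random ones. The answer is governed by a different parameter $\omega$, a normalized count of repeated $2\times2$ submatrices. For all $0$-regular matrices, a bounded number of points and $k\le n^{1-\eta}$, the total variation distance tends to $0$ if and only if $\omega\to0$, and to $1$ if and only if $\omega\to\infty$. Toeplitz and circulant matrices have threshold $k\asymp n^{2/3}$, the worst in the class. With a linear budget of randomness, matrices defined by a group operation can reach $k\asymp n^{3/4}$ and no further. No orthogonal preprocessing removes either barrier. In contrast, the explicit matrix with entries $g_{a(a+j)\bmod p}$ has a linear budget and stays indistinguishable up to $k=n^{1-\eta}$ for every $\eta>0$. All three families have chromatic number at most $3$.

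## 1. Introduction

The signs of $k$ independent Gaussian projections encode the angles between vectors (Charikar, 2002). Choromanska et al. (2016) replace the independent projections by a $\Psi$-regular matrix, which reuses a small pool of Gaussian variables. They couple its projections to independent ones when $n$ is large enough in terms of $k$, and deduce that the angle estimator concentrates. They then compare structured and fully random hashes experimentally, as inputs to neural networks and nearest neighbor classifiers.

We ask how far this comparison can be pushed. Its strongest form is closeness in total variation, which transfers the behavior of every algorithm from one kind of hash to the other. We treat $\Psi=0$, the case that contains Toeplitz and circulant matrices. For a bounded number of points and a pool of $O(n)$ Gaussians, we obtain the following.

| Matrix | Indistinguishable when | Distinguishable when |
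|---|---|---|
| Toeplitz or circulant | $k\ll n^{2/3}$ | $k\gg n^{2/3}$ |
| best group matrix | $k\ll n^{3/4}$ | $k\gg n^{3/4}$ |
| $g_{a(a+j)\bmod p}$ | $k\le n^{1-\eta}$ | |

The lower bounds need only the hash of one random point, and the test does not see the point. All entries follow from a single criterion that holds for every $0$-regular matrix. It shows that group structure, the usual source of fast multiplication, itself limits pseudo-randomness.

Section 2 reviews earlier work, Section 3 defines the model, Section 4 states the results and analyzes the examples, and Section 5 lists what remains open. The two main theorems are proved in the Supplement.

## 2. Related work

Most work on structured binary embeddings concerns the accuracy of a particular estimator. This includes Yi et al. (2015), Yu et al. (2015), Oymak (2016), Dirksen and Stollenwerk (2016), Dirksen et al. (2022), and recently Korakitis and Nakos (2026) and Smola (2026). The Toeplitz lower bound of Freksen and Larsen (2017) is likewise about distortion.

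The closest distributional guarantee we know is that of Choromanski et al. (2016). Conditionally on the preprocessing, they compare the projections to a Gaussian vector whose covariance is entrywise close to the identity. The entrywise errors are of order $n^{-1/2}$ up to logarithms, so this controls total variation only for $k=o(\sqrt n)$. Going further requires cancellation between different values of the random signs. We know of no earlier total variation threshold for these hashes.

Such thresholds are known for Wishart matrices (Bubeck et al., 2016), for products of Gaussian matrices (Li and Woodruff, 2021), and for masked Wishart matrices, where subgraph counts govern them (Brennan et al., 2021). We take the general plan from this literature: a truncated second moment for the upper bound and a low-degree statistic for the lower bound. Here the mixing variables are discrete, the pattern of repetitions is arbitrary, and the test sees only signs.

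Our parameter counts configurations known in Latin squares as octahedra or cuboctahedra. They measure partial associativity (Gowers and Long, 2020; Kwan et al., 2023). Lemma 7.1 is an instance of second-order concentration on the cube, as in Götze et al. (2021). Lemma 8.1 uses a Gaussian splitting argument of Barber and Kolar (2018); see also Zou and Vershynin (2026).

## 3. Hashing mechanism

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Fix $\eta\in(0,1)$. Constants $c,C>0$ may depend on $\eta$.

### 3.1. Structured matrices

Let $k\le n\le t\le kn$ and $g\sim\mathcal N(0,I_t)$. The number $t$ is the *budget of randomness*.

**Definition 3.1** (Choromanska et al., 2016). A $k\times n$ matrix $\mathcal P$ is *$0$-regular* if
$$\mathcal P_{aj}=|S_{aj}|^{-1/2}\sum_{i\in S_{aj}}g_i,$$
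where the nonempty sets $S_{aj}\subseteq[t]$ have equal size within each row, and are pairwise disjoint within each row and within each column.

We have normalized the rows, which does not change the hashes. The fully random matrix is $0$-regular with $t=kn$.

Write $\mathcal P_{aj}=\langle v_{aj},g\rangle$. The vectors $v_{aj}$ are orthonormal within each row and each column. Let $A_j$ be the $k\times t$ matrix with rows $v_{1j},\dots,v_{kj}$. Then
$$A_jA_j^\top=I_k,\qquad \langle A_j,A_l\rangle=k\,\mathbf 1_{j=l},\qquad \sum_jA_j^\top A_j\preceq kI_t. \tag{1}$$
The last inequality holds because the sum consists of $k$ orthogonal projections, one for each row.

We consider three families, always discarding unused variables.

- *Toeplitz* and *circulant* matrices: $\mathcal P_{aj}=g_{j-a}$ and $\mathcal P_{aj}=g_{(j\pm a)\bmod n}$, respectively.
- *Group matrices*: rows and columns are indexed by subsets $I,J$ of an arbitrary group, and $\mathcal P_{aj}=g_{a\cdot j}$. Here $t=|I\cdot J|$. This family includes all submatrices of Toeplitz, Hankel and multilevel circulant matrices.
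- The *quadratic matrix*: for a prime $3n<p\le6n$,
$$\mathcal P_{aj}=g_{a(a+j)\bmod p},\qquad a\in[k],\ j\in[n].$$

The quadratic matrix is $0$-regular. Its rows have no repetitions because $a\not\equiv0$. A repetition in column $j$ would give $(a-b)(a+b+j)\equiv0$ with $a\ne b$, which is impossible since $0<a+b+j<p$.

**Remark 3.1.** For two rows $a,b$, Choromanska et al. form a graph whose vertices are the pairs $\{j,l\}$ with $S_{aj}\cap S_{bl}\neq\emptyset$, joining pairs that intersect. Their parameter $\chi(\mathcal P)$ is the largest chromatic number of these graphs. In all three families the sets $S_{aj}$ are singletons, so the degrees are at most $2$ and $\chi(\mathcal P)\le3$.

### 3.2. Hashing methods

The hash of $x$ is
$$h(x)=\operatorname{sign}(\mathcal P\mathcal D\mathcal Ox).$$
Here $\mathcal D$ is a diagonal matrix of independent uniform signs, $\mathcal O$ is a random orthogonal matrix, and the three factors are independent. The *short* model has $\mathcal O=I$. The *extended* model has $\mathcal O=\mathcal H\mathcal R$, where $\mathcal H$ is a normalized Hadamard matrix and $\mathcal R$ is another diagonal matrix of random signs.

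For a finite dataset $\mathcal X$, let $\delta(\mathcal X)$ be the total variation distance between the law of $(h(x))_{x\in\mathcal X}$ and its law when $\mathcal P$ is fully random. Thus an observer may know the data and the sets $S_{aj}$, but not the sampled matrices.

## 4. Theoretical results

### 4.1. The $\mathcal P$-quadrangle number

Let $\Pi^{ab}$ be the cross-covariance matrix of rows $a$ and $b$:
$$\Pi^{ab}_{jl}=\mathbb E\,\mathcal P_{aj}\mathcal P_{bl}=(A_jA_l^\top)_{ab}\ge0.$$

**Definition 4.1.** The *$\mathcal P$-quadrangle number* is
$$\omega=\omega(\mathcal P)=\frac1{n^4}\sum_{a,b,a',b'\text{ distinct}}\langle\Pi^{ab},\Pi^{a'b'}\rangle^2 .$$

When the $S_{aj}$ are singletons, $n^4\omega$ counts the ways in which a $2\times2$ submatrix on rows $(a,a')$ reappears on rows $(b,b')$. The two columns of a submatrix may coincide.

It is convenient to have a version without the distinctness condition. Let $\mathcal K$ be the matrix with entries $\Pi^{ab}_{jl}$, whose rows are indexed by pairs $a\ne b$ and whose columns are indexed by pairs $j\neq l$. Put $\Omega=n^{-4}\|\mathcal K\mathcal K^\top\|_F^2=n^{-4}\|\mathcal K^\top\mathcal K\|_F^2$. Since $\Pi^{ab}_{jl}=0$ when exactly one of $a=b$ and $j=l$ holds,
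$$n^4\Omega=\sum_{a\ne b,\ a'\ne b'}\langle\Pi^{ab},\Pi^{a'b'}\rangle^2=\sum_{j\ne l,\ j'\ne l'}\langle A_jA_l^\top,A_{j'}A_{l'}^\top\rangle^2. \tag{2}$$

**Lemma 4.1.** *Every $0$-regular matrix satisfies $\omega\le\Omega\le\omega+4k^2/n^2$ and $\Omega\le k^3/n^2$.*

*Proof.* For a unit vector $u\in\mathbb R^k$, Bessel's inequality gives
$$\Big\|\sum_bu_b\Pi^{ab}\Big\|_F^2=\sum_l\sum_j\Big\langle v_{aj},\sum_bu_bv_{bl}\Big\rangle^2\le n.$$
The same bound holds for the transposes $\Pi^{ba}$.

A term of $\Omega$ is missing from $\omega$ only if one of $a,b$ equals one of $a',b'$. Fix one of these four coincidences and the value of the common index. The inner products then form a matrix of order at most $k$ and operator norm at most $n$, so their squares sum to at most $kn^2$. This proves the first claim.

For a $k\times k$ matrix $V$, (1) gives
$$\sum_{j,l}\langle V,A_jA_l^\top\rangle^2=\sum_{j,l}\langle V^\top A_j,A_l\rangle^2\le kn\|V\|_F^2.$$
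Hence $\|\mathcal K\|^2\le kn$. Also $\|\mathcal K\|_F^2\le k^2n$, so $n^4\Omega\le k^3n^2$. ∎

**Lemma 4.2.**

1. *Toeplitz and circulant matrices with $4\le k\le n/2$ have $\omega\ge ck^3/n^2$.*
2. *Every group matrix with $t\le kn/2$ has $\omega\ge k^4/(64t^3)-4k^2/n^2$. Conversely, for $n\le t\le n^2$, some $k\times n$ group matrix over $\mathbb Z_t$ has $\omega\le4k^4/t^3$.*
3. *The quadratic matrix has $\omega\le k^4/n^4$.*

*Proof.* (1) At least $ck^3$ distinct quadruples satisfy $a-b=a'-b'$. Each has inner product at least $n-k$.

(2) Define
$$r_I(x)=\#\{(a,b)\in I^2:b^{-1}a=x\},\qquad r_J(x)=\#\{(j,l)\in J^2:lj^{-1}=x\}.$$
Then $n^4\Omega=\sum_{x\ne1}r_I(x)^2r_J(x)^2$. The sum $\sum_xr_I(x)r_J(x)$ counts ordered pairs of cells holding the same variable, so it is at least $k^2n^2/t$.

The term $x=1$ equals $kn\le k^2n^2/(2t)$. The terms with $r_J(x)<n^2/(4t)$ contribute at most $k^2n^2/(4t)$. At most $4t$ terms remain, because $\sum_xr_J(x)=n^2$, and they sum to at least $k^2n^2/(4t)$. Cauchy–Schwarz gives $\Omega\ge k^4/(64t^3)$, and Lemma 4.1 applies.

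For the converse, choose $I,J\subseteq\mathbb Z_t$ independently and uniformly, of sizes $k$ and $n$. The expected number of distinct quadruples in $I$ with $a-b=a'-b'$ is at most $t^3(k/t)^4$. For $x\neq0$,
$$\mathbb E\,r_J(x)^2\le t^2(n/t)^4+3t(n/t)^2\le4n^4/t^2.$$
Thus $\mathbb E\,\omega\le4k^4/t^3$.

(3) Let $a\ne b$ and put $u=a/b\in\mathbb F_p$. The matrix $\Pi^{ab}$ is the indicator, restricted to $[n]^2$, of the line
$$l=uj+b(u^2-1).$$
Since $0<a+b<p$, we have $u^2\ne1$. The line therefore determines $u$, then $b$, then $a$. Distinct lines meet in at most one point, so every inner product in Definition 4.1 is at most $1$. ∎

### 4.2. Total variation bounds for structured hashing

We first outline the proofs.

- Given the preprocessing, the projections are Gaussian with covariance $I+\Delta$. The perturbation $\Delta$ is small in operator norm, but may be large in Frobenius norm.
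- The second moment of the likelihood ratio involves all the traces $\operatorname{tr}(\Delta\Delta')^r$, where $\Delta'$ is an independent copy. A Cauchy–Schwarz inequality for tensors controls them by the first trace, whose variance is bounded using (2).
- Concentration on the cube turns these moment bounds into an exponential bound.
- For the lower bound, we correlate products of four hash bits with the pattern of repeated submatrices. Two Poincaré inequalities control the variance of this statistic for every pattern.

By a *random dataset* we mean independent uniform points on the unit sphere, independent of the hash function.

**Theorem 4.1.** *Let $\mathcal P$ be $0$-regular and $km^2\le n^{1-\eta}$.*

*(a) In the extended model, every dataset spanning a space of dimension $m$ satisfies*
$$\delta(\mathcal X)\le Cm^2\big(\sqrt\omega+k/n\big).$$
*Moreover, if $m^4\omega\le K$, then $\delta(\mathcal X)\le1-c(\eta,K)$ for $n\ge n_0(\eta,K)$, where $c(\eta,K)>0$.*

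*(b) For any $\mathcal O$, a random dataset of $m$ points satisfies*
$$\mathbb E\,\delta(\mathcal X)\le Cm\big(\sqrt\omega+k/n\big).$$

**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal P$ be $0$-regular, with $k\le n^{1-\eta}$, $kN\le n$ and $\omega\ge C_0(k/n)^4$. For any $\mathcal O$, a random dataset of $N$ points satisfies*
$$\mathbb E\,\delta(\mathcal X)\ge\frac{N^2\omega}{C+N^2\omega}.$$
*The bound is witnessed by a polynomial of degree four in the hash bits that does not depend on the data.*

Let $\delta_N$ be the supremum of $\delta(\mathcal X)$ over datasets of $N$ unit vectors in the extended model. In both corollaries $N\ge1$ is fixed and $n\to\infty$.

**Corollary 4.1.** *For every sequence of $0$-regular matrices with $k\le n^{1-\eta}$,*
$$\delta_N\to0\iff\omega\to0,\qquad\qquad\delta_N\to1\iff\omega\to\infty.$$

Indeed, Theorem 4.1(a) applies with $\eta/2$ in place of $\eta$. Theorem 4.2 applies along any subsequence on which $\omega$ is bounded away from zero.

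**Corollary 4.2.**

1. *Every $0$-regular matrix has $\delta_N\to0$ if $k=o(n^{2/3})$. Toeplitz and circulant matrices have $\delta_N\to1$ if $k/n^{2/3}\to\infty$.*
2. *Some choice of $k$ rows of the $n\times n$ circulant matrix has $\delta_N\to0$ if $k=o(n^{3/4})$. All group matrices with $t=O(n)$ have $\delta_N\to1$ if $k/n^{3/4}\to\infty$.*
3. *The quadratic matrix has $t\le6n$ and $\delta_N=O(k/n)$ for $k\le n^{1-\eta}$.*

This follows from the two theorems and Lemmas 4.1 and 4.2. In the lower bounds, if $k>n^{4/5}$, we keep only the first $\lfloor n^{4/5}\rfloor$ bits.

The theorems also determine how many random points expose a Toeplitz matrix. In the range $k\ge4$, $kN^2\le n^{1-\eta}$, the expected distance tends to $0$ when $N\ll n/k^{3/2}$ and to $1$ when $N\gg n/k^{3/2}$.

## 5. Conclusions

The comparison of Choromanska et al. extends from the angle estimator to the whole law of the hashes. For Toeplitz matrices it extends exactly to the scale $n^{2/3}$. Within the same class and budget the exponent can be raised arbitrarily close to $1$, but passing $3/4$ requires giving up group structure.

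Our lower bounds concern the law of the hashes, and do not assert that the angle estimator is inaccurate beyond these thresholds. We have not treated $\Psi>0$ or found the optimal power of $m$ for worst-case datasets. The quadratic matrix takes linear space, but we do not know whether it can be applied in nearly linear time.

---

# Supplementary Material

## 6. Preliminaries

A quantity is *negligible* if it is $O(n^{-A})$ for every fixed $A$.

For a function $f$ on $\{\pm1\}^s$, let $D_if$ be the $i$th partial derivative of its multilinear representation. Write $Df$ for the vector of these derivatives and $D^rf$ for the tensor of derivatives of order $r$. If $f$ has degree $q$, then under the uniform measure
$$\mathbb E|Df|^2\le q\operatorname{Var}f,\qquad\|f\|_{L^p}\le(p-1)^{q/2}\|f\|_{L^2}\quad(p\ge2).$$
The second inequality, hypercontractivity, also holds for Gaussian polynomials.

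We use decoupling (de la Peña and Giné, 1999) combined with the iterated noncommutative Khintchine inequality (Haagerup and Pisier, 1993; see also Rauhut, 2010), in the following form. Let $\xi_1,\dots,\xi_s$ be independent uniform signs or independent standard Gaussians, and let $Z_{jl}$ be $d\times d$ matrices. For even $p\ge2$,
$$\Big(\mathbb E\Big\|\sum_{j,l}(\xi_j\xi_l-\mathbf 1_{j=l})Z_{jl}\Big\|^p\Big)^{1/p}\le Cp\,(sd)^{1/p}\sigma, \tag{3}$$
where
$$\sigma=\max\Big\{\Big\|\sum Z_{jl}Z_{jl}^\top\Big\|^{1/2},\ \Big\|\sum Z_{jl}^\top Z_{jl}\Big\|^{1/2},\ \|(Z_{jl})_{j,l}\|,\ \|(Z_{lj})_{j,l}\|\Big\}.$$
The last two terms are norms of block matrices.

**Lemma 6.1.** *Let $B_1,\dots,B_s$ be matrices with at most $n$ rows, where $s\le n^2$. Suppose that for some $\varepsilon\le n^{-\eta/2}$ and all $u\in\mathbb R^s$,*
$$\sum_jB_jB_j^\top=I,\qquad\sum_jB_j^\top B_j\preceq\varepsilon I,\qquad\Big\|\sum_ju_jB_j\Big\|_F^2\le\varepsilon|u|^2 .$$
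*Then $M=\sum_j\xi_jB_j$ satisfies $\|MM^\top-I\|\le n^{-\eta/8}$ except with negligible probability.*

*Proof.* Apply (3) to $Z_{jl}=B_jB_l^\top$. The first two terms of $\sigma$ are at most $\sqrt\varepsilon$. The third equals $\|\sum_jB_j^\top B_j\|\le\varepsilon$.

For the fourth, take families of vectors $(u_j)$ and $(w_l)$, each of total squared length $1$. By Cauchy–Schwarz and the third hypothesis,
$$\sum_{j,l}u_j^\top B_lB_j^\top w_l=\sum_{a,b,i}\Big[\sum_lw_l(b)B_l\Big]_{ai}\Big[\sum_ju_j(a)B_j\Big]_{bi}\le\varepsilon.$$
Thus $\sigma\le n^{-\eta/4}$. By Markov's inequality, the failure probability is at most $(Cp)^pn^{3-\eta p/8}$ for every even $p$. ∎

## 7. Proof of Theorem 4.1

We may assume that $n$ is large. The first lemma gives exponential integrability on the cube.

**Lemma 7.1.** *If $f:\{\pm1\}^s\to\mathbb R$ satisfies $\|D^2f(y)\|\le\kappa\le1/32$ for all $y$, then*
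$$\mathbb Ee^{2f}\le2\exp\big(2\,\mathbb Ef+32\,\mathbb E|Df|^2\big).$$

*Proof.* Let $y^i$ be $y$ with coordinate $i$ flipped, and put $V(u)=\frac12\sum_i(u(y)-u(y^i))_+^2$. Theorem 2 of Boucheron et al. (2003) states that for $\lambda,\theta>0$ with $\lambda\theta<1$,
$$\log\mathbb Ee^{\lambda(u-\mathbb Eu)}\le\frac{\lambda\theta}{1-\lambda\theta}\log\mathbb Ee^{\lambda V(u)/\theta}. \tag{4}$$
Put $G=|Df|$, so that $V(f)\le2G^2$. Taking $\lambda=2$ and $\theta=1/4$ gives $\mathbb Ee^{2(f-\mathbb Ef)}\le\mathbb Ee^{16G^2}$.

Choose a unit vector $w$ with $\langle w,Df(y)\rangle=G(y)$. Then
$$G(y)-G(y^i)\le\langle w,Df(y)-Df(y^i)\rangle=2y_i\,(D^2f(y)w)_i.$$
Hence $V(G)\le2\kappa^2$. Letting $\theta\to0$ in (4) and applying Markov's inequality gives $\mathbb P(G-\mathbb EG\ge x)\le e^{-x^2/(8\kappa^2)}$ for $x\ge0$. Therefore $\mathbb Ee^{32(G-\mathbb EG)_+^2}\le2$. The claim follows from $G^2\le2\,\mathbb EG^2+2(G-\mathbb EG)_+^2$. ∎

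Let the columns of $U\in\mathbb R^{n\times m}$ be an orthonormal basis for the span of the data. Put $X=\mathcal OU$, and let $x_1,\dots,x_n\in\mathbb R^m$ be its rows, written as column vectors. All the hashes are fixed functions of $Y=\mathcal P\mathcal DX$. For a fully random matrix, $Y$ has law $\gamma=\mathcal N(0,I_{km})$. If $\mu_X$ is the law of $Y$ given $X$, convexity gives
$$\delta(\mathcal X)\le\mathbb E_{\mathcal O}\,d_{TV}(\mu_X,\gamma). \tag{5}$$

Fix $X$, and let $\xi$ be the diagonal of $\mathcal D$. As a vector, $Y=Mg$, where $M=\sum_j\xi_jB_j$ and $B_j=A_j\otimes x_j$. By (1), $\sum_jB_jB_j^\top=I$. Given $\xi$, the vector $Y$ is therefore Gaussian with covariance $I+\Delta$, where
$$\Delta=\sum_{j\ne l}\xi_j\xi_lB_jB_l^\top.$$
Define $\Delta'$ in the same way from an independent copy $\xi'$, and set
$$Q(X)=\mathbb E\langle\Delta,\Delta'\rangle^2.$$
Call $X$ *flat* if $|x_j|\le\nu$ for all $j$, where $\nu^2=mn^{\eta/8-1}$.

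**Lemma 7.2.** *Suppose $X$ is flat and $Q=Q(X)\le Q_0$. Then $\mu_X$ is the sum of a measure $L\,d\gamma$, with $L\geq0$, and a positive measure of negligible mass, where*
$$\int(L-1)^2\,d\gamma\le C(Q+n^{-10}).$$
*Here and in the proof, constants may depend on $Q_0$.*

*Proof.* Put $\varepsilon=k\nu^2$. By (1), the $B_j$ are mutually orthogonal and
$$\|B_j\|\le\nu,\qquad\|B_j\|_F^2\le\varepsilon,\qquad\sum_jB_j^\top B_j\preceq\varepsilon I.$$
We also have $n\nu^2\ge1$ and $\varepsilon\le n\nu^2\varepsilon\le n^{-3\eta/4}$. By Lemma 6.1, the event $\|\Delta\|\le n^{-\eta/8}$ fails with negligible probability. Define
$$L=\mathbb E_\xi\Big[\mathbf 1_{\|\Delta\|\le n^{-\eta/8}}\,\frac{d\mathcal N(0,I+\Delta)}{d\gamma}\Big].$$
Let $\mathcal E$ be the event that both $\Delta$ and $\Delta'$ satisfy this norm bound. A Gaussian integral gives
$$\int L^2d\gamma=\mathbb E\big[\mathbf 1_{\mathcal E}\det(I-\Delta\Delta')^{-1/2}\big].$$
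Expand the logarithm of the determinant and stop at $r_0=\lceil50/\eta\rceil$. On $\mathcal E$ the remainder is at most $Ckm\,n^{-\eta r_0/4}\le Cn^{-10}$. Thus
$$\int L^2d\gamma\le(1+Cn^{-10})\,\mathbb E[\mathbf 1_{\mathcal E}e^F],\qquad F=\sum_{r=1}^{r_0}\frac{\operatorname{tr}\big((\Delta\Delta')^r\big)}{2r}. \tag{6}$$
The polynomial $F$ has degree at most $4r_0$ in $(\xi,\xi')$. Since $\operatorname{tr}MM^\top=km$, it satisfies $|F|\le n^C$ on the whole cube.

**Step 1: moments of $F$.** We can write
$$\operatorname{tr}\big((\Delta\Delta')^r\big)=\langle\Delta^{\otimes r},\pi(\Delta'^{\otimes r})\rangle,$$
where $\pi$ permutes the $2r$ tensor indices and is therefore an isometry. Independence, Cauchy–Schwarz and hypercontractivity give
$$\big|\mathbb E\operatorname{tr}\big((\Delta\Delta')^r\big)\big|\le\|\mathbb E\Delta^{\otimes r}\|_F^2=\mathbb E\langle\Delta,\Delta'\rangle^r\le C_rQ^{r/2}.$$
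The square of the trace is a pairing of the same kind between $\Delta^{\otimes2r}$ and $\Delta'^{\otimes2r}$, so its expectation is at most $C_rQ^r$. For $r=1$ the trace has mean zero, because $\mathbb E\Delta=0$. Since $Q\le Q_0$, we obtain
$$|\mathbb EF|\le CQ,\qquad\|F\|_{L^4}^2\le C\,\mathbb EF^2\le CQ,\qquad\mathbb E|DF|^2\le CQ. \tag{7}$$

**Step 2: a smooth extension.** Fix a smooth compactly supported function $\varphi$ with $\varphi(x)=x^2-1$ on $[-2,2]$. For $z\in\mathbb R^n$ put
$$S(z)=\sum_jz_j\begin{pmatrix}0&B_j\\B_j^\top&0\end{pmatrix}.$$
Let $\Lambda$ be the projection onto the first $km$ coordinates, and define on $\mathbb R^{2n}$
$$f(z,z')=\sum_{r=1}^{r_0}\frac1{2r}\operatorname{tr}\Big[\big(\Lambda\varphi(S(z))\Lambda\varphi(S(z'))\big)^r\Big].$$
Then $|f|\le Cn$ everywhere. When $\|M\|\le2$, we have $\varphi(S(\xi))=\operatorname{diag}(\Delta,M^\top M-I)$. Hence $f=F$ on $\mathcal E$.

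To differentiate $f$, write $\varphi(S)=\int\hat\varphi(\tau)e^{\mathrm i\tau S}d\tau$ and apply repeatedly the formula
$$\partial_Ze^{\mathrm i\tau S}=\mathrm i\tau\int_0^1e^{\mathrm i\lambda\tau S}Ze^{\mathrm i(1-\lambda)\tau S}d\lambda.$$
The function $\hat\varphi$ decays rapidly. So each derivative of $f$ of order at most four is an integral of traces of products, against a measure of total variation at most $C$. Each direction of differentiation $(u,u')$ contributes exactly one factor, $S(u)$ or $S(u')$. All other factors have operator norm at most $1$.

Bound two of the direction factors by $\|S(u)\|_F\le\sqrt{2\varepsilon}\,|u|$, and any further coordinate directions by $\|S(e_j)\|\le\nu$. Hölder's inequality for traces gives, on all of $\mathbb R^{2n}$,
$$\|\nabla^2f\|\le C\varepsilon,\qquad|\nabla\partial_i^2f|\le C\varepsilon\nu,\qquad|\partial_i^2\partial_j^2f|\le C\varepsilon\nu^2. \tag{8}$$

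**Step 3: exponential integrability.** Restrict $f$ to the cube and fix a point $y$ of it. For $i\ne j$, the number $D_iD_jf(y)$ is the average of
$$u(\sigma,\tau)=\partial_i\partial_jf(y+\sigma e_i+\tau e_j)$$
over $\sigma\in[-1-y_i,1-y_i]$ and $\tau\in[-1-y_j,1-y_j]$. By (8),
$$u(\sigma,\tau)=u(0,0)+[u(\sigma,0)-u(0,0)]+[u(0,\tau)-u(0,0)]+O(\varepsilon\nu^2).$$
Averaging writes $D^2f(y)$ as a sum of four matrices with zero diagonal.

- The first has operator norm at most $C\varepsilon$.
- Every row of the second has length at most $C\varepsilon\nu$, so its norm is at most $C\sqrt n\,\varepsilon\nu$.
- The third is the transpose of the second.
- The fourth has norm at most $Cn\varepsilon\nu^2$.

Thus $\|D^2f\|\le Cn\varepsilon\nu^2\le1/32$ for large $n$.

The functions $f$ and $F$ are polynomially bounded and differ with negligible probability. So $\mathbb E|f-F|$ and $\mathbb E|D(f-F)|^2$ are negligible. By (7), both $\mathbb Ef$ and $\mathbb E|Df|^2$ are at most $C$. Lemma 7.1 now gives
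$$\mathbb E[\mathbf 1_{\mathcal E}e^{2F}]\le\mathbb Ee^{2f}\le C.$$

**Step 4: conclusion.** Use $e^x\le1+x+x^2(1+e^x)$, Cauchy–Schwarz and (7):
$$\mathbb E[\mathbf 1_{\mathcal E}e^F]\le1+\mathbb E[\mathbf 1_{\mathcal E}F]+\|F\|_{L^4}^2\Big(1+\mathbb E[\mathbf 1_{\mathcal E}e^{2F}]^{1/2}\Big)\le1+C(Q+n^{-10}).$$
Since $1-\int L\,d\gamma$ is negligible, (6) proves the lemma. ∎

For every flat $X$ it follows that
$$d_{TV}(\mu_X,\gamma)\le C\big(\sqrt{Q(X)}+n^{-5}\big), \tag{9}$$
the case $Q(X)>1$ being trivial.

It remains to estimate $Q(X)$. Each monomial $\xi_j\xi_l\xi'_{j'}\xi'_{l'}$ arises four times in $\langle\Delta,\Delta'\rangle$. Therefore
$$Q(X)\le4\sum_{j\ne l,\ j'\ne l'}\langle A_jA_l^\top,A_{j'}A_{l'}^\top\rangle^2\langle x_j,x_{j'}\rangle^2\langle x_l,x_{l'}\rangle^2. \tag{10}$$

**Part (a).** Each entry of $X=\mathcal H\mathcal RU$ is a Rademacher sum of variance $1/n$. The inequalities of Khintchine and Minkowski give
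$$(\mathbb E|x_j|^p)^{1/p}\le C\sqrt{pm/n}\qquad(p\ge2). \tag{11}$$
So $X$ is flat except with negligible probability. By (2), (10), (11) and Hölder's inequality, $\mathbb EQ(X)\le Cm^4\Omega$. The first claim follows from (5), (9) and Lemma 4.1.

If $m^4\omega\le K$, then $\mathbb EQ(X)\le C(K+4)$. With probability at least $1/3$, the matrix $X$ is flat and $Q(X)\le Q_0:=2C(K+4)$. For such $X$, Cauchy–Schwarz and Lemma 7.2 give
$$1-d_{TV}(\mu_X,\gamma)\ge\int\min(L,1)\,d\gamma\ge\frac{(\int L\,d\gamma)^2}{\int L\max(L,1)\,d\gamma}\ge c(\eta,K).$$
Together with (5), this proves the second claim.

**Part (b).** Obtain $U$ from the random points by Gram–Schmidt. Then $X$ is distributed as $m$ columns of a Haar orthogonal matrix, and (11) still holds. Given one row of that matrix, any other row is uniform on the unit sphere orthogonal to it. Hence, for $j\ne j'$,
$$\mathbb E\langle x_j,x_{j'}\rangle^4\le\frac{3\,\mathbb E|x_j|^4}{(n-1)^2}\le\frac{Cm^2}{n^4}.$$
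The terms of (10) with $j\ne j'$ and $l\ne l'$ thus contribute at most $Cm^2\Omega$ in expectation.

For fixed $j$, (1) shows that the Gram matrix of $(A_jA_l^\top)_{l\in[n]}$ has operator norm at most $k$ and trace at most $k^2$. Its squared Frobenius norm is therefore at most $k^3$. By (11), the terms with $j=j'$ contribute at most
$$nk^3\cdot\frac{Cm^4}{n^4}\le\frac{Cm^2k^2}{n^2},$$
because $km^2\le n$. The terms with $l=l'$ are bounded by transposition.

So $\mathbb EQ(X)\le Cm^2(\omega+k^2/n^2)$, and (5) and (9) complete the proof. ∎

## 8. Proof of Theorem 4.2

We first need a Poincaré inequality for the signs of correlated Gaussians.

**Lemma 8.1.** *Let $Y\sim\mathcal N(0,\Sigma)$ with $\|\Sigma-I\|\le1/2$, and let $s=\operatorname{sign}(Y)$. Every function $u$ on the cube satisfies $\operatorname{Var}u(s)\le3\,\mathbb E|Du(s)|^2$.*

*Proof.* Write $Y=Y'+Y''$ with independent $Y'\sim\mathcal N(0,I/2)$ and $Y''\sim\mathcal N(0,\Sigma-I/2)$. Given $Y''$, the signs are independent with means $\operatorname{erf}(Y''_i)$. The Efron–Stein inequality gives $\mathbb E\operatorname{Var}(u\mid Y'')\le\mathbb E|Du|^2$.

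The $i$th partial derivative of $\mathbb E[u\mid Y'']$ is $\operatorname{erf}'(Y''_i)\,\mathbb E[D_iu\mid Y'']$. Since $\Sigma-I/2\preceq I$, the Gaussian Poincaré inequality bounds the variance of $\mathbb E[u\mid Y'']$ by $\frac4\pi\mathbb E|Du|^2$. Add the two bounds. ∎

Hashes ignore lengths, so we may take the data to be independent standard Gaussian vectors. After multiplication by $\mathcal D\mathcal O$ they still have this law and are independent of $g$. Put
$$M=\mathcal P/\sqrt n,\qquad\Gamma=MM^\top.$$
Given $g$, the $N$ hashes are independent copies of the sign vector of $\mathcal N(0,\Gamma)$. Denote bit $a$ of hash $\alpha$ by $s_{a\alpha}$.

Each entry of $\Gamma-I$ has the form $g^\top Kg-\operatorname{tr}K$, where $nK$ is the symmetric part of $\sum_jv_{aj}v_{bj}^\top$. Thus $\|K\|\le1/n$ and $\|K\|_F^2\le1/n$. A product of three such entries has expectation $8\operatorname{tr}(K_1K_2K_3)$. Together with hypercontractivity, this shows that any entries $\zeta_1,\zeta_2,\zeta_3$ of $\Gamma-I$ satisfy
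$$|\mathbb E\zeta_1\zeta_2\zeta_3|\le8n^{-2},\qquad\mathbb E\zeta_1^4\le Cn^{-2}. \tag{12}$$

For distinct $a,b,a',b'$ define
$$W_{ab,a'b'}=\mathbb E\,\Gamma_{ab}\Gamma_{a'b'}=\frac{\langle\Pi^{aa'},\Pi^{bb'}\rangle+\langle\Pi^{ab'},\Pi^{ba'}\rangle}{n^2},$$
where the second equality is Wick's formula. Put $W_{ab,a'b'}=0$ otherwise. All the inner products are nonnegative, so $W\ge0$ entrywise and $\|W\|_F^2\ge\omega$. Our statistic is
$$T=\sum_{\alpha,\beta=1}^N\ \sum_{a,b,a',b'}W_{ab,a'b'}\,s_{a\alpha}s_{b\alpha}s_{a'\beta}s_{b'\beta}.$$

**Lemma 8.2.** *For fully random hashes, $\mathbb ET=0$. For hashes produced by $\mathcal P$, we have $\mathbb ET\ge\frac14N^2\|W\|_F^2$, provided $C_0$ is large enough.*

*Proof.* Negating row $a$ of a fully random matrix preserves its law and negates the corresponding monomial. This proves the first claim.

For the second, fix four distinct rows. The conditional expectation of the monomial given $g$ is a bounded function of a $4\times4$ block of $\Gamma$, and it is smooth near $I$.

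Differentiating a Gaussian expectation in a covariance entry amounts to differentiating the integrand in the two corresponding variables, with a factor $1/2$ for diagonal entries. The standard Gaussian expectation of the $r$th distributional derivative of $\operatorname{sign}$ is $0$ for even $r$, and $\sqrt{2/\pi}$ for $r=1$. A nonzero Taylor coefficient at $I$ therefore requires an odd number of derivatives in each of the four variables.

So the constant and linear terms vanish, and the quadratic term is
$$\frac4{\pi^2}\Big(\Gamma_{ab}\Gamma_{a'b'}+\mathbf 1_{\alpha=\beta}\,(\Gamma_{aa'}\Gamma_{bb'}+\Gamma_{ab'}\Gamma_{ba'})\Big).$$
The remainder after the cubic term is $O(\zeta^4)$, where $\zeta$ is the largest absolute entry of the block of $\Gamma-I$. This holds globally because the function is bounded. By (12) and $W\ge0$,
$$\mathbb E\,s_{a\alpha}s_{b\alpha}s_{a'\beta}s_{b'\beta}\ge\frac4{\pi^2}W_{ab,a'b'}-\frac{C_1}{n^2}$$
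for an absolute constant $C_1$. The entries of $W$ sum to at most $k^2\|W\|_F$. Hence
$$\mathbb ET\ge N^2\|W\|_F\Big(\frac4{\pi^2}\|W\|_F-\frac{C_1k^2}{n^2}\Big).$$
The claim follows from $\|W\|_F\ge\sqrt{C_0}\,k^2/n^2$. ∎

**Lemma 8.3.** *Let $k\le n^{1-\eta}$ and $kN\le n$. For any array $W$ supported on distinct quadruples, and hashes produced by any $0$-regular matrix, $\operatorname{Var}T\le CN^2\|W\|_F^2$.*

*Proof.* Normalize $\|W\|_F=1$. Then $|T|\le N^2k^2\le n^2$. So we may assume $n$ is large, and events of negligible probability contribute negligibly.

The matrix $M=M(g)$ is linear in $g$. It satisfies
$$\mathbb EMM^\top=I,\qquad\mathbb EM^\top M=\tfrac knI,\qquad\|M(u)\|_F^2\le\tfrac kn|u|^2,$$
the last by Bessel's inequality in each row. By Lemma 6.1, $\|\Gamma-I\|<1/4$ except with negligible probability.

**Step 1: two-bit correlations.** For $a\ne b$ let
$$\rho_{ab}=\mathbb E[s_{a\alpha}s_{b\alpha}\mid g]=\frac2\pi\arcsin\frac{\Gamma_{ab}}{\sqrt{\Gamma_{aa}\Gamma_{bb}}}.$$
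We claim that every $k\times k$ matrix $V$ with zero diagonal satisfies
$$\mathbb E\langle V,\rho\rangle^2\le C\,\frac kn\,\|V\|_F^2. \tag{13}$$
By Taylor's theorem, boundedness of $\rho_{ab}$ and (12), we have $\|\rho_{ab}-\frac2\pi\Gamma_{ab}\|_{L^2}\le C/n$. Replacing $\rho$ by $\frac2\pi\Gamma$ thus changes $\langle V,\rho\rangle$ by at most $C(k/n)\|V\|_F$ in $L^2$.

Next, $\langle V,\Gamma\rangle=g^\top Kg$ with $K=\frac1n\sum_jA_j^\top VA_j$ and $\operatorname{tr}K=0$. For any $t\times t$ matrix $Z$, Cauchy–Schwarz and (1) give
$$\langle K,Z\rangle=\frac1n\sum_j\langle VA_j,A_jZ\rangle\le\sqrt{k/n}\,\|V\|_F\|Z\|_F.$$
So $\mathbb E\langle V,\Gamma\rangle^2\le2\|K\|_F^2\le2(k/n)\|V\|_F^2$, which proves (13).

**Step 2: the conditional variance.** Suppose $\|\Gamma-I\|\le1/2$. Apply Lemma 8.1 with $\Sigma=\Gamma\otimes I_N$, first to $T$ and then to its successive derivatives. This gives
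$$\operatorname{Var}(T\mid g)\le\sum_{r=1}^43^r\,\big\|\mathbb E[D^rT\mid g]\big\|_F^2.$$
The terms $r=1,3$ vanish by the symmetry $s\mapsto-s$. The coefficient tensor of $T$ has squared norm $N^2$, so the term $r=4$ is at most $CN^2$.

The matrix $\mathbb E[D^2T\mid g]$ is a sum of twelve terms. Each contracts two positions of the coefficient tensor against
$$\mathbb E[s_{a\alpha}s_{b\beta}\mid g]=\rho_{ab}\mathbf 1_{\alpha=\beta}.$$
Each term has squared norm at most $N^3\sum_V\langle V,\rho\rangle^2$, where $V$ runs over the slices of $W$ obtained by fixing the two uncontracted row indices. These slices have zero diagonal, and $\sum_V\|V\|_F^2=1$. By (13) and $kN\le n$,
$$\mathbb E\operatorname{Var}(T\mid g)\le CN^2+CN^3k/n\le CN^2. \tag{14}$$

**Step 3: the conditional mean.** Let $\bar T(g)=\mathbb E[T\mid g]$, and again suppose $\|\Gamma-I\|\le1/2$. As a function of $\Gamma$, its derivative in a symmetric direction $V$ is the conditional covariance of $T$ with the Gaussian score
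$$\frac12\sum_{\alpha=1}^N\big(y_\alpha^\top\Gamma^{-1}V\Gamma^{-1}y_\alpha-\operatorname{tr}\Gamma^{-1}V\big),$$
where $y_\alpha\sim\mathcal N(0,\Gamma)$ are the projections before signs are taken. The score has variance $\frac N2\|\Gamma^{-1/2}V\Gamma^{-1/2}\|_F^2\le2N\|V\|_F^2$.

The derivative of $\Gamma$ in a unit direction $u$ of $g$ is $M(u)M^\top+MM(u)^\top$. Its squared Frobenius norm is at most $6k/n$. By Cauchy–Schwarz,
$$|\nabla\bar T(g)|^2\le12\,\frac{kN}n\operatorname{Var}(T\mid g)\le12\operatorname{Var}(T\mid g).$$

Let $\psi(g)=\min\{1,(2-4\|\Gamma-I\|)_+\}$. This function is $10$-Lipschitz and vanishes when $\|\Gamma-I\|\ge1/2$. Outside a negligible event, $\psi=1$ and $\nabla\psi=0$. The Gaussian Poincaré inequality and (14) give
$$\operatorname{Var}(\psi\bar T)\le2\,\mathbb E\psi^2|\nabla\bar T|^2+2\,\mathbb E\bar T^2|\nabla\psi|^2\le CN^2.$$
Since $\mathbb E(\bar T-\psi\bar T)^2$ is negligible, $\operatorname{Var}\bar T\le CN^2$. Adding (14) proves the lemma. ∎

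We now finish the proof of Theorem 4.2. Let $\mu_1$ and $\mu_0$ be the laws of $T$ for structured and fully random hashes, averaged over the data. Let $\sigma_1^2,\sigma_0^2$ be their variances, and let $\lambda$ be the mean of $\mu_1$. The mean of $\mu_0$ is zero, so Cauchy–Schwarz gives
$$\lambda^2=\Big(\int\big(x-\tfrac\lambda2\big)\,d(\mu_1-\mu_0)(x)\Big)^2\le\Big(\sigma_0^2+\sigma_1^2+\frac{\lambda^2}2\Big)\cdot2\,d_{TV}(\mu_0,\mu_1).$$
Lemma 8.3 applies to both laws, since the fully random matrix is $0$-regular. By convexity of total variation and Lemma 8.2,
$$\mathbb E\,\delta(\mathcal X)\ge d_{TV}(\mu_0,\mu_1)\ge\frac{N^2\|W\|_F^2}{C+N^2\|W\|_F^2}\ge\frac{N^2\omega}{C+N^2\omega}.$$
∎
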